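# Spite and morality in equilibrium: When does the Ultimatum game have a unique solution, and what does it reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ultimatum Game in a population where both spite and Kantian morality are heterogeneous and privately known. We impose a weak-dominance restriction on rejection thresholds, and assume that effective spite (spite relative to the weight on own payoff) is bounded and has no positive atoms. An equilibrium then exists for every continuous, strictly increasing utility of money. Our main result is that it is unique when utility is linear, the proposer's benchmark problem is single-peaked, and morality satisfies a mild distributional condition. Under these assumptions, the equilibrium works like a first-price auction with endogenous entry. If $r$ is the rejection rate without morality at the same effective spite, the equilibrium rejection rate lies between $r-r^2/2$ and $r$, and both bounds are attained. Moreover, offers and thresholds reveal individuals' effective spite, and we determine exactly what they reveal about morality.

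**JEL codes**: C72, C78, D44, D91

## 1 Introduction

People who bargain often sit on both sides of the table, and must decide both what to offer and what to accept. In the Ultimatum Game (UG) of Güth et al. (1982), one player proposes a division and the other can veto it, leaving both with nothing. Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, ask whether these vetoes come from social preferences or from moral concerns. Their individuals are spiteful when behind. They also universalize, giving weight to the payoff they would earn against their own strategy. For given beliefs, JR show that spite makes rejection thresholds positive and that morality amplifies spite.

A positive threshold is not yet a rejection, because proposers adapt to the thresholds they face. JR set equilibrium aside, since with identical players it gives a continuum of solutions and no rejections. Their analysis therefore does not say how many offers are rejected, or how much each motive contributes. They also leave open which preferences lie behind a given threshold. We answer these questions for populations that differ in both motives, at any strength of morality.

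**Results:** Throughout, we exclude certain weakly dominated thresholds, and assume that effective spite is bounded and has no positive atoms. An equilibrium exists for every continuous, strictly increasing utility of money (Proposition 1). The remaining results assume linear utility and a single-peaked benchmark problem for proposers. Uniqueness and identification also use a condition on morality that covers finite mixtures and bounded joint densities, with any correlation between the motives.

First, the equilibrium is unique (Proposition 2). Individuals with little spite make a common offer and accept it. The others would like to reject that offer, but morality makes it costly to reject one's own offer. The less moral among them pay this cost. The more moral raise their offer and threshold together, outbidding one another as in a first-price auction. Each entrant into this auction changes the incentives of both more and less spiteful individuals, so the game cannot simply be solved from one end. We obtain uniqueness from a maximum principle for cumulative entry.

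Second, effective spite nearly determines the rejection rate (Proposition 3). Holding its distribution fixed, no distribution of morality changes the modal offer or removes more than a quarter of the rejections. Morality also rescales effective spite, which is JR's amplification. Among sufficiently moral individuals, uniform amplification weakly raises rejections when the modal offer is below $1-1/\sqrt2\approx 29\%$ of the pie, and weakly lowers them when it is above (Corollary 2).

Third, we characterize the populations that generate the same play (Proposition 4). Effective spite is identified individual by individual. About morality, the data reveal at most one probability per level of effective spite.

**Related literature:** Universalization is modeled as in Alger and Weibull (2013). Alger and Weibull (2012) and JR compute UG equilibria for identical moral players. That privately known social preferences cause rejections goes back to Levine (1998) and Fehr and Schmidt (1999), and the latter provide our benchmark without morality. Page and Nowak (2002) study players constrained to offer what they demand. Here that behavior is chosen.

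Several tools come from auction theory. Our bidding equation is of the type in Riley and Samuelson (1981), and we invert it following Guerre et al. (2000). Green and Laffont (1984) study auctions with private values and private entry costs. Unlike their non-entrants, ours affect the return to bidding through their types. The existence proof combines the argument of Schmeidler (1973) with a passage from grids to the continuum, as in Athey (2001).

**Outline:** Section 2 sets up the model and Section 3 solves it. Section 4 treats identification and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Theoretical Framework

### 2.1 The Ultimatum Game

A unit mass of individuals is randomly matched in pairs to divide a pie of size 1. Before roles are drawn, each chooses an offer $x_1$ and a rejection threshold $x_2$, accepting an offer $y$ if and only if $y\ge x_2$. In line with JR's Assumption 2, both choices lie in $[0,\frac12]$. Let $H$ and $F$ be the distribution functions of offers and thresholds. The *rejection rate* is $R=\int(1-F)\,dH$.

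### 2.2 Preferences

An individual's privately known type consists of a degree of spite $\alpha\ge0$ and a degree of morality $\kappa\in[0,1)$. The utility of money $v$ is continuous and strictly increasing, with $v(0)=0$. Preferences are those of JR's equation (2):

$$
\begin{aligned}
u={}&(1-\kappa)v(1-x_1)F(x_1)+\int_{[x_2,\frac12]}\big[(1-\kappa)v(y)-\alpha\big(v(1-y)-v(y)\big)\big]\,dH(y)\\
&+\kappa\,\mathbf 1_{\{x_1\ge x_2\}}\big[v(1-x_1)+v(x_1)\big].
\end{aligned}
$$

Let $a=\alpha/(1-\kappa)$ be *effective spite*, and let $k=\kappa/(1-\kappa)$. Write

$$P(x)=v(1-x)F(x),\qquad \phi(a,y)=a\,[v(1-y)-v(y)]-v(y)$$

for the return to offering $x$ and the gain from rejecting $y$. Dividing by $1-\kappa$ and dropping a constant, the individual maximizes

$$U(x_1,x_2)=P(x_1)+\int_{[0,x_2)}\phi(a,y)\,dH(y)+k\,\mathbf 1_{\{x_1\ge x_2\}}\big[v(1-x_1)+v(x_1)\big].\tag{1}$$

Morality thus rescales spite, and it rewards *consistency*, meaning $x_1\ge x_2$.

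The function $\phi(a,\cdot)$ is strictly decreasing. Its zero $t\in[0,\frac12)$ is the individual's *reservation offer*, denoted $\underline{x_2}$ by JR. Let $G$ be the distribution function of $t$.

**Assumption 1.** *Effective spite is bounded, and its distribution has no atom except possibly at zero.*

Hence $G$ is continuous on $[0,\frac12]$.

**Definition 1** (*Equilibrium*). A strategy is *admissible* if $x_2\in\{t,\min(t,x_1)\}$. An *equilibrium* is a joint distribution of types and strategies, with the given distribution of types, under which almost every individual's strategy is admissible and maximizes (1) on $[0,\frac12]^2$, given the induced $H$ and $F$.

Admissibility excludes only weakly dominated strategies. A threshold above one's offer is weakly improved by replacing it with $t$, and any other threshold by replacing it with $\min(t,x_1)$. The restriction plays the role of subgame perfection. Statements about individuals below hold up to null sets.

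## 3 Theoretical Results

### 3.1 Preliminary Analysis

**Proposition 1.** *Under Assumption 1, an equilibrium exists for every $v$. If $v_n\to v$ uniformly and equilibria for $v_n$ converge weakly, then their limit is an equilibrium for $v$, and their rejection rates converge to its rejection rate.*

We now turn to linear utility, the natural approximation for small stakes.

**Assumption 2.** *Utility is $v(x)=x$. The function $\Pi(x)=(1-x)G(x)$ has a unique maximizer $x_s$ and is strictly decreasing on $[x_s,\frac12]$.*

The second part holds, for example, if $G$ is log-concave. We maintain Assumptions 1 and 2 from here on. Put

$$D(y)=1-2y,\qquad a(t)=t/D(t),\qquad r=1-G(x_s).$$

Then $\phi(a,y)=aD(y)-y$, and $a(t)$ is the effective spite of an individual with reservation offer $t$. Fix $\bar t\in(x_s,\frac12)$ with $G(\bar t)=1$, and let $\bar a=a(\bar t)$.

For $x_s\le x<y$, Assumption 2 gives $(1-y)(G(y)-G(x))\le y-x$. Thus $G$ has a density $g\le2$ above $x_s$.

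**Assumption 3.** *There is a finite measure $\nu$ on $(0,\frac12)$, with a bounded density near zero, such that $g(t)\Pr(k\in B\mid t)\le\nu(B)$ for all $t>x_s$ and all Borel sets $B\subset(0,\frac12)$.*

This restricts only individuals with $0<\kappa<\frac13$. It holds if $\kappa$ takes finitely many values, if $(\alpha,\kappa)$ has a bounded density, or if the population mixes these two cases.

**Lemma 1.** *In any equilibrium, $P=\Pi$ on $[0,x_s]$, and $P$ is continuous and strictly decreasing on $[x_s,\frac12]$. Individuals with $t\le x_s$ play $(x_s,t)$. Those with $t>x_s$ play either $(x_s,t)$ or $(x,x)$ for some $x\in(x_s,t]$. The distribution of offers has no atom above $x_s$.*

We call those who play $(x,x)$ with $x>x_s$ *bidders*, and $x$ their *bid*.

**Definition 2** (*Entry profile*). An entry profile is an absolutely continuous function $M$ on $[x_s,\frac12]$ with $M(x_s)=0$ and $0\le M'\le g$. Let $q=M(\frac12)$ and, for real $u$,

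$$a_M(u)=a(x_s)+\int_{x_s}^{\bar t}\mathbf 1_{\{M(y)<u\}}\,da(y).$$

In an equilibrium, $M(t)$ is the mass of bidders with reservation offer at most $t$. Then $a_M(u)$ is the effective spite of the bidder of rank $u\in(0,q]$.

**Lemma 2.** *For each entry profile $M$, there is exactly one continuous function $Q$ that increases strictly from $0$ to $q$ on some interval $[x_s,\bar x]$, is constant afterwards, and satisfies*

$$P(x_s)-P(x)=\int_{x_s}^x\phi\big(a_M(Q(y)),y\big)\,dQ(y)\quad\text{on }[x_s,\bar x],\tag{2}$$

*where $P(x)=(1-x)\big(G(x)-M(x)+Q(x)\big)$. This $P$ is strictly decreasing on $[x_s,\frac12]$, and $Q>M$ on $(x_s,\bar x]$.*

*Define $b(t)\in[x_s,\bar x]$ by $Q(b(t))=M(t)$, so that $b(t)<t$ for $t>x_s$. In any equilibrium with entry profile $M$, bids have cumulative mass $Q$, and a bidder with reservation offer $t$ bids $b(t)$.*

When $q=0$, we take $\bar x=x_s$. Equation (2) balances the cost of a higher offer against the gain from rejecting the bidders one overtakes.

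**Definition 3** (*Cost of consistency*). For an entry profile $M$ and $t\in[x_s,\bar t]$, let

$$L(t)=P(x_s)-P(b(t))+\int_{b(t)}^t\phi(a(t),y)\,dQ(y).$$

A bidder loses $P(x_s)-P(b(t))$ by offering more than $x_s$. She loses the integral by accepting offers below $t$.

**Lemma 3.** *The function $L$ is continuously differentiable, with $L(x_s)=0$, $0\le L<\frac12$ and*

$$L'(t)=a'(t)\Lambda(t),\qquad \Lambda(t)=\int_{b(t)}^tD\,dQ.\tag{3}$$

*Moreover, $L'(t)>0$ whenever $t>x_s$ and $M(t)<q$. Under Assumption 3, $M$ is the entry profile of an equilibrium if and only if*

$$M'(t)=g(t)\Pr\big(k>L(t)\mid t\big)\quad\text{almost everywhere on }[x_s,\bar t].\tag{4}$$

*In any such equilibrium, an individual with $t>x_s$ bids if and only if $k>L(t)$.*

### 3.2 The equilibrium

Equation (4) is not an ordinary differential equation. The cost $L(t)$ depends on more spiteful bidders, whose offers type $t$ reluctantly accepts. It also depends on less spiteful individuals, whose thresholds shape all higher bids. The next lemma controls both effects at once. Tildes denote objects built from $\tilde M$.

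**Lemma 4.** *Let $M$ and $\tilde M$ be entry profiles. Put $E=M-\tilde M$ and $\eta(t)=\max E-E(t)$. At every $t\in[x_s,\bar t]$ with $L(t)\ge\tilde L(t)$,*

$$L'(t)-\tilde L'(t)\le C\,\eta(t),\qquad C=(1+\bar a)(1+2\bar a)^3 .$$

**Proposition 2.** *Under Assumptions 1–3, there is exactly one equilibrium. Its entry profile is the unique solution of (4), and individuals play as follows:*

- *Region 1: if $t\le x_s$, they play $(x_s,t)$.*
- *Region 2: if $t>x_s$ and $k>L(t)$, they play $(b(t),b(t))$, where $x_s<b(t)<t$.*
- *Region 3: if $t>x_s$ and $k\le L(t)$, they play $(x_s,t)$.*

*For the same distribution of types, if $v_n(x)\to x$ uniformly, then all equilibria for $v_n$ converge weakly to this one, and so do their rejection rates.*

The regions correspond to those of JR, with their boundaries now determined by the population. The idea behind uniqueness is that once one equilibrium attains its largest lead in cumulative entry over another, Lemma 4 prevents it from losing any of that lead. The same holds with the equilibria exchanged, so the lead must be zero.

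### 3.3 Rejections and relation with experimental results

**Proposition 3.** *Under Assumptions 1 and 2, in every equilibrium at least half of the population offers $x_s$, and*

$$\tfrac34\,r\;\le\; r-\tfrac12r^2\;\le\; R\;\le\; r.$$

*For every such $G$, $R=r$ if everyone has $\kappa=0$, and $R=r-\frac12r^2$ if everyone has $\kappa\ge\frac13$. The constant $\frac34$ cannot be improved.*

Both $x_s$ and $r$ depend only on the distribution of effective spite. That distribution therefore fixes the rejection rate up to a second-order term, however strong morality is and however it is correlated with spite.

Spite is nevertheless not sufficient for rejections. If $t$ is uniform on $[0,0.4]$, everyone is spiteful, but $x_s=0.4$ and $R=0$.

**Corollary 1.** *Under Assumptions 1 and 2, if everyone has $\kappa\ge\frac13$, then the equilibrium is unique, Region 3 is empty, and*

$$b(t)=\frac12-\Big(\frac12-x_s\Big)\exp\left(-\int_{x_s}^t\frac{2(1-y)}{1-2y}\,\frac{dG(y)}{G(y)}\right).$$

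For example, suppose that 60% of individuals have no spite and the rest have $t$ uniform on $[0,0.4]$. Then $x_s=r=0.2$, and the rejection rate is between 18% and 20% for every distribution of morality. In the case of Corollary 1, the most spiteful individual offers and demands about $0.37$.

In Corollary 1, offers and thresholds rise together, in line with Candelo et al. (2019). This occurs although beliefs are correct and common. Lemma 1 also shows a limit of the model: nobody offers the equal split. Under our assumptions, the many equal splits seen in experiments require some further motive.

We next hold $\alpha$ fixed, so that morality changes effective spite.

**Corollary 2.** *Keep everyone's $\alpha$ fixed and multiply everyone's $1-\kappa$ by $\lambda\in(0,1]$. Suppose that Assumptions 1 and 2 hold on an interval of values of $\lambda$. As $\lambda$ falls through this interval, $r$ weakly increases if $x_s<1-1/\sqrt2$ throughout, and weakly decreases if $x_s>1-1/\sqrt2$ throughout. If everyone has $\kappa\ge\frac13$ throughout, the same is true of $R$.*

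Amplification raises every positive reservation offer. Once the modal offer exceeds $1-1/\sqrt2$, it rises at least enough to keep the same individuals willing to accept it. This critical value does not depend on the distribution of preferences.

## 4 Types of punishers

Two kinds of individuals reject offers in equilibrium. Those in Region 3 make the lowest offer and would reject it themselves. Those in Region 2 offer more and demand only what they offer. At equal effective spite, the more moral punisher is both more generous and more lenient. This resembles the coexistence of unfair and fair punishers in Brañas-Garza et al. (2014).

Suppose that an observer knows the equilibrium distribution of $(x_1,x_2)$, and hence $x_s$, $P$ and $Q$.

**Proposition 4.** *Under Assumptions 1–3:*

*(i) Each individual's strategy reveals her effective spite. It equals $a(x_2)$ if she offers $x_s$. If she bids $x$, it equals*

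$$\frac{x-\frac{dP}{dQ}(x)}{1-2x}.$$

*Consequently, $G$, $M$ and $L$ are identified.*

*(ii) Another population satisfying Assumptions 1–3 generates the same distribution of strategies if and only if it has the same $G$ and, for this $L$, the same value of $\Pr(k>L(t)\mid t)$ at $G$-almost every $t>x_s$.*

By part (i), reading thresholds as reservation offers understates the effective spite of every bidder, and the bias can be corrected.

Part (ii) shows that amplification cannot be measured from these data. Keep each individual's effective spite, give Region 3 morality zero, and give everyone else any common $\kappa\in[\frac13,1)$. Since $L<\frac12$, play is unchanged. As this $\kappa$ approaches one, the degree of spite $\alpha=(1-\kappa)a$ of every consistent individual approaches zero.

## 5 Conclusions

With linear utility and regular distributions, the UG with privately known spite and morality has a unique equilibrium in admissible strategies. Effective spite fixes the modal offer and the rejection rate up to $r^2/2$. Given effective spite, morality decides which punishers live up to their own standard.

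For nonlinear utility, we have proved existence, and convergence to the unique equilibrium as utility becomes linear. Uniqueness for a fixed concave utility remains open, as does the case of aversion to advantageous inequality.

## Appendix A: Mathematical proofs

Call an individual a *compromiser* if $x_1=x_2<t$. Under admissibility, everyone else has $x_2=t$.

### Proof of Proposition 1

**Step 1: finite grids.** Restrict offers to a finite set $X$. An admissible strategy consists of an offer and one of two threshold rules. Utility depends on others only through the vector $p=(H(x),F(x))_{x\in X}$, and does so continuously, uniformly in the type.

Consider the measurable maps from types to mixtures over best admissible replies to $p$. They form a nonempty, convex, weak\* compact set, with closed graph in $p$. The vector induced by such a map is linear and weak\* continuous in it. Kakutani's theorem, applied to the resulting correspondence on vectors $p$, gives an equilibrium. By dominance, its strategies are optimal in all of $X\times[0,\frac12]$.

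Now let $v_n\to v$ uniformly. Let each $X_n\ni\frac12$ be finite or equal to $[0,\frac12]$, with mesh tending to zero. Let $\sigma_n$ be an equilibrium for $v_n$ with offers in $X_n$. The sequence is tight, so we may suppose that $\sigma_n\to\sigma$ weakly. Since $a$ is bounded, $\phi_n$ and the reservation offers converge uniformly. Hence strategies are admissible under $\sigma$. It suffices to show that $\sigma$ is an equilibrium and that rejection rates converge.

**Step 2: compromisers' offers have no atom under $\sigma$.** Suppose that there is one at $x$. For some $\varepsilon,K>0$, a mass $\rho>0$ plays $(x,x)$ and has $t>x+2\varepsilon$ and $k<K$. There is $c>0$ such that, for large $n$, all types satisfying these two inequalities have $\phi_n\ge c$ on $[0,x+\varepsilon]$.

Fix $\delta<\varepsilon/2$. For large $n$, a mass of at least $\rho/2$ of these types has both coordinates within $\delta$ of $x$ under $\sigma_n$. They are compromisers. Let one whose offer is at or below their median move to $(x',x')$, with $x'\in X_n\cap(x+\delta,x+2\delta)$.

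The second term of (1) rises by at least $c\rho/4$. Since $F_n$ is nondecreasing, any loss in the other two terms tends to zero as $n\to\infty$ and then $\delta\to0$. This contradicts optimality.

It follows that $F$ is continuous on $[0,\frac12]$, and that $F(0)=\Pr(a=0)\le F_n(0)$. Thus $F_n\to F$ pointwise on $[0,\frac12]$, and hence uniformly. In particular, rejection rates converge.

**Step 3: optimality.** Any type–strategy pair $(\theta,x)$ in the support of $\sigma$ is a limit of pairs $(\theta_n,x_n)$ that are admissible and optimal in the $n$th game. Since $\phi\ge0$ on $[0,t]$, the portmanteau theorem gives

$$\limsup U_n(\theta_n,x_n)\le U(\theta,x)+\phi(a,x_2)\,H(\{x_2\}).$$

Given any $x'$ admissible for $\theta$, round its offer up to $X_n$ to obtain $x_n'$. The same theorem gives $\liminf U_n(\theta_n,x_n')\ge U(\theta,x')$.

So $x$ is optimal unless $\phi(a,x_2)H(\{x_2\})>0$. This happens only for compromisers at one of the countably many atoms of $H$. By Step 2 they have mass zero. ∎

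### Proof of Lemma 1

Write $F=G+N$, where $N(x)$ is the mass of compromisers with $x_2\le x<t$. By Step 2 above, applied to a constant sequence, compromisers' offers have no atom, and $P$ is continuous. We use two observations.

(a) Nobody offers $x$ if $P(x')>P(x)$ for some $x'>x$, because raising one's offer cannot destroy consistency.

(b) If $x_s\le x<x'$ and no compromiser's offer lies in $(x,x')$, then $N(x')\le N(x)$. Hence $P(x')<P(x)$ by Assumption 2.

**Claim 1: no offer is below $x_s$.** Let $x_0$ be the lowest point in the support of $H$, so that $N(x_0)=0$. If $x_0<x_s$, then $P(x_0)=\Pi(x_0)<\Pi(x_s)\le P(x_s)$. Offers near $x_0$ would then violate (a). It follows that $P=\Pi$ on $[0,x_s]$.

**Claim 2: $P$ is strictly decreasing on $[x_s,\frac12]$.** Suppose that $P(x)<P(x')$ with $x_s\le x<x'$. Let $x''$ be the first point after $x$ at which $P$ equals $P(x')$. By (a), nobody offers in $[x,x'')$, which contradicts (b). So $P$ is nonincreasing.

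Suppose that $P$ is constant on an interval. By (b), each subinterval contains a positive mass of compromisers' offers. A compromiser in the interior then gains by slightly raising both coordinates, a contradiction.

Thus $x_s$ is the unique maximizer of $P$. If $t\le x_s$, admissibility forces $x_2=t$, and the best offer is $x_s$. If $t>x_s$, an inconsistent individual has $x_2=t$ and offers $x_s$. A consistent one has $x_2\ge x_s$ and, by Claim 2, offers $x_1=x_2$. This common value exceeds $x_s$ because compromisers have no atom. For the same reason, and because $G$ is continuous, bids have no atom. ∎

### Proof of Lemma 2

**Solving (2).** Let $\Omega(u)=\int_0^u(1+a_M)$, whose slope lies in $[1,1+\bar a]$. We have

$$1-x+\phi(a,x)=(1+a)D(x),\qquad (1-x)\,dM=(1+a(x))D\,dM=D\,d\Omega(M).$$

Since $P=\Pi+(1-x)(Q-M)$, equation (2) is therefore equivalent to

$$D\,dZ=(Q-M)\,dx-d\Pi,\qquad Z=\Omega(Q)-\Omega(M),\qquad Z(x_s)=0.$$

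Substituting $Q=\Omega^{-1}(Z+\Omega(M))$ gives a differential equation that is Lipschitz in $Z$. It has a unique absolutely continuous solution on $[x_s,\bar t]$.

Along this solution, $Q-M=\vartheta Z$ with $0<\vartheta\le1$, so $DZ'=\vartheta Z-\Pi'$. Because $\Pi$ is strictly decreasing, $Z$ is strictly increasing. Hence $Q$ is strictly increasing and exceeds $M$ above $x_s$. It reaches $q$ at a unique $\bar x<\bar t$, where we truncate it.

On $(x_s,\bar x]$, the inequality $Q>M$ gives $a_M(Q(x))>a(x)$, so the integrand in (2) is positive. Beyond $\bar x$, we have $P=\Pi+(1-x)(q-M)$. Thus $P$ is strictly decreasing throughout.

**Equilibrium bids.** Take an equilibrium with entry profile $M$, and now let $Q$ denote its cumulative mass of bids. Then $F=G-M+Q$ above $x_s$. For $x>x_s$,

$$U(x,x)=V(x,a)+k+(1-q)\phi(a,x_s),\qquad V(x,a)=P(x)+\int_{x_s}^x\phi(a,y)\,dQ(y).\tag{5}$$

So bids maximize the continuous function $V(\cdot,a)$. If $Q$ were flat on an interval before reaching $q$, bids just above the flat stretch would be worse than its left end, because $P$ is strictly decreasing. Hence $Q$ increases strictly until it reaches $q$.

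For $x<x'$ in this range, $V(x',a)-V(x,a)$ is strictly increasing in $a$. More spiteful bidders therefore bid weakly more. Since $M$ and $Q$ are continuous, a bidder's bid $x$ and reservation offer $t$ satisfy $Q(x)=M(t)$.

Consequently, for a dense set of bids $x$, the bid $x$ is optimal for effective spite $a_M(Q(x))$. For two such bids $x<x'$,

$$\int_x^{x'}\phi\big(a_M(Q(x)),y\big)\,dQ\le P(x)-P(x')\le\int_x^{x'}\phi\big(a_M(Q(x')),y\big)\,dQ.$$

The integral of $\phi(a_M(Q(y)),y)$ lies between the same bounds. Summed over a partition, the bounds differ by at most $\bar a$ times the largest increment of $Q$. Refining the partition gives (2). ∎

### Proof of Lemma 3

**Properties of $L$.** Define $V$ as in (5). By (2), for $x\le\bar x$,

$$V(x,a)=P(x_s)+\int_{x_s}^x\big(a-a_M(Q)\big)D\,dQ,$$

and $V(\cdot,a)$ decreases beyond $\bar x$. So $b(t)$ maximizes $V(\cdot,a(t))$, and

$$L(t)=P(x_s)+\int\phi(a(t),y)^+\,dQ(y)-\max_xV(x,a(t)).$$

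The last two terms, taken without their signs, are convex functions of $a$. They have the continuous derivatives $\int_{x_s}^tD\,dQ$ and $\int_{x_s}^{b(t)}D\,dQ$. This proves (3).

If $t>x_s$ and $M(t)<q$, then $Q(t)>M(t)=Q(b(t))$, so $L'(t)>0$. Clearly $L(x_s)=0$. Evaluating $V$ at $x=t$ gives

$$L(t)\le P(x_s)-P(t)\le\Pi(x_s)-\Pi(t)<1-\Pi(\tfrac12)=\tfrac12.$$

**Necessity of (4).** By (5), for $t>x_s$ the supremum of the payoffs from bidding is $U(x_s,t)+k-L(t)$. So individuals with $k>L(t)$ bid, and those with $k<L(t)$ do not.

It remains to consider ties. On the set where $M(t)=q$, almost nobody bids. On the interval where $t>x_s$ and $M(t)<q$, the function $L$ is positive and strictly increasing. Ties there have mass at most $\int\nu(\{L(t)\})\,dt=0$, since $\nu$ has countably many atoms.

**Sufficiency of (4).** Assign strategies as in Proposition 2. They are admissible. By (4), they induce the entry profile $M$ and the bid distribution $Q$, and almost every bid exceeds $x_s$. The return to offers is $\Pi$ below $x_s$ and the function $P$ of Lemma 2 above it.

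The strategy $(x_s,t)$ maximizes the first two terms of (1). It is therefore optimal when $t\le x_s$. When $t>x_s$, it is the best inconsistent strategy. In that case, a consistent strategy with $x_2>x_s$ does no better than $(x_2,x_2)$, and one with $x_2\le x_s$ yields at most $V(x_s,a)+k$. Since $\phi(a,x_s)>0$, every consistent strategy yields at most $U(x_s,t)+k-L(t)$. Bidders attain this bound, so everyone optimizes. ∎

### Proof of Lemma 4

Fix $t$ with $L(t)\ge\tilde L(t)$, and abbreviate $a=a(t)$, $b=b(t)$ and $\eta=\eta(t)$. Define

$$m(y)=M(y)-M(t),\qquad w(y)=\big(Q(y)-M(t)\big)^+,\qquad \Gamma(u)=\int_t^{\bar t}\big(u-m(y)\big)^+\,da(y).$$

The function $\Gamma$ is convex and nondecreasing. It satisfies $\Gamma(0)=0$ and $\Gamma'(u)=a_M(M(t)+u)-a$ for almost every $u>0$. Since $m-\tilde m=E-E(t)$,

$$m\le\tilde m+\eta,\qquad \Gamma\ge\tilde\Gamma-\bar a\eta.\tag{6}$$

For $x\in[x_s,t]$, let

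$$
\begin{aligned}
T(x)={}&(1-x)\big(G(x)-m(x)\big)+(1+a)D(x)w(x)-(1+2a)\int_x^tw\,dy\\
&+D(x)\Gamma(w(x))+2\int_{x_s}^x\Gamma(w)\,dy.
\end{aligned}
$$

**Claim 1: $T(x)\le\Pi(x_s)-L(t)$ if $x\ge b$, and $T(x)\ge\Pi(x_s)-L(t)$ if $x\le\bar x$.**

For $x\ge b$, integration by parts gives

$$T(x)=P(x)-\int_x^t\phi(a,y)\,dQ+\int_b^x\big(a_M(Q)-a\big)D\,dQ.$$

Hence $T(b)=\Pi(x_s)-L(t)$ and $dT=dP+\phi(a_M(Q),x)\,dQ$. By Lemma 2, $T$ is constant from $b$ to $\bar x$ and decreases afterwards.

For $x\le b$, we have $w(x)=0$, so $T(x)$ equals $\Pi(x)+(1-x)(M(t)-M(x))$ plus a constant. This is decreasing, which proves the claim.

Now put $\psi=w-\tilde w$, and define

$$S(x)=\int_{x_s}^x\psi\,dy,\qquad S^*=\max_{[x_s,t]}S,\qquad \xi(x)=(1+\bar a)\eta+2\big(S^*-S(x)\big)\ge0.$$

**Claim 2: $D\psi\le\xi$ on $[x_s,t]$.**

This is immediate if $\psi(x)\le0$. If $\tilde Q(x)=\tilde q$, then $\psi(x)\le m(\frac12)-\tilde m(\frac12)\le\eta$, and the claim again holds.

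Otherwise, $x>b$ and $x$ lies below the highest bid under $\tilde Q$. Claim 1, applied to each profile, gives

$$T(x)\le\Pi(x_s)-L(t)\le\Pi(x_s)-\tilde L(t)\le\tilde T(x).$$

Let $\gamma(y)$ be the right derivative of $\tilde\Gamma$ at $\tilde w(y)$. It is nonnegative and nondecreasing in $y$. By (6) and convexity,

$$\Gamma(w)-\tilde\Gamma(\tilde w)\ge\gamma\psi-\bar a\eta.$$

Using (6) again, together with $D(x)+2(x-x_s)\le1$, the inequality $T(x)\le\tilde T(x)$ yields

$$\big(1+a+\gamma(x)\big)D(x)\psi(x)\le(1+\bar a)\eta+(1+2a)\big(S(t)-S(x)\big)-2\int_{x_s}^x\gamma\psi\,dy.$$

By the second mean value theorem, the last integral equals $\gamma(x)(S(x)-S(y))$ for some $y\in[x_s,x]$. The right side is therefore at most

$$(1+\bar a)\eta+\big(1+2a+2\gamma(x)\big)\big(S^*-S(x)\big).$$

Dividing by $1+a+\gamma(x)$ proves the claim.

**Conclusion.** Since $\xi'=-2\psi$, Claim 2 gives $(\xi/D)'=2(\xi-D\psi)/D^2\ge0$. At a maximizer of $S$, we have $\xi=(1+\bar a)\eta$. Since $1\le1/D\le1+2\bar a$ on $[x_s,t]$, it follows that

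$$\xi(x_s)\le(1+\bar a)(1+2\bar a)\eta.$$

Finally, integration by parts gives $\Lambda(t)=D(t)w(t)+2\int_{x_s}^tw\,dy$. Hence

$$\Lambda(t)-\tilde\Lambda(t)=D(t)\psi(t)+2S(t)\le\xi(t)+2S(t)=\xi(x_s).$$

The lemma follows from (3) and $a'(t)\le(1+2\bar a)^2$. ∎

### Proof of Proposition 2

An equilibrium exists by Proposition 1. By Lemmas 1–3, it has the stated form and is determined by its entry profile. Let $M$ and $\tilde M$ both solve (4). Define $E$ and $\eta$ as in Lemma 4, and let $e=L-\tilde L$. By (4) and Assumption 3, almost everywhere,

$$E'\le0\ \text{ where }e\ge0,\qquad \eta'\le\nu\big((\tilde L,\tilde L+e^+]\big).\tag{7}$$

**Claim: $E(\bar t)=\max E$.**

Let $t_0$ be the smallest maximizer of $E$. Then $e(t_0)\le0$. This is clear if $t_0=x_s$. If $t_0>x_s$ and $e(t_0)>0$, then (7) makes $E$ nonincreasing just before $t_0$, contrary to the choice of $t_0$.

There is thus a largest $t_1\in[x_s,\bar t]$ with $\eta(t_1)=0$ and $e(t_1)\le0$. If $\tilde M(t_1)=\tilde q$, then $E$ is nondecreasing after $t_1$, and the claim holds.

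Suppose instead that $\tilde M(t_1)<\tilde q$, so that $t_1<\bar t$. For small $h>0$, let $I=[t_1,t_1+h]$ and $\varepsilon=\max_Ie^+$. By (7),

$$\max_I\eta\le\int_I\nu\big((\tilde L(y),\tilde L(y)+\varepsilon]\big)\,dy\le K\varepsilon,$$

with $K$ independent of small $h$. The second inequality holds in each of two cases.

- If $t_1=x_s$, the intervals lie near zero, where $\nu$ has a bounded density.
- If $t_1>x_s$, Lemma 3 gives $\tilde L'\ge c>0$ near $t_1$. Each $k$ then belongs to the interval for a set of $y$ of length at most $\varepsilon/c$, and Fubini's theorem applies.

By Lemma 4, $e'\le CK\varepsilon$ wherever $e\ge0$ in $I$. Since $e(t_1)\le0$, we obtain $\varepsilon\le CKh\,\varepsilon$. For small $h$ this forces $\varepsilon=0$, and hence $\eta=0$ on $I$. This contradicts the choice of $t_1$ and proves the claim.

Exchanging $M$ and $\tilde M$ gives $E(\bar t)=\min E$. So $E$ is constant and equals $E(x_s)=0$. The convergence statement follows from tightness, Proposition 1 and uniqueness. ∎

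### Proof of Proposition 3

Since $\Pi(x_s)\ge\Pi(\frac12)=\frac12$, we have $q\le r\le\frac12$. By Lemma 1, a mass $1-q$ offers $x_s$, and exactly those with $t>x_s$ reject this offer.

Bids have no atom, so bidders rejecting other bidders contribute $q^2/2$ to $R$. Non-bidders rejecting bidders contribute between $0$ and $q(r-q)$. Therefore

$$r-\tfrac12r^2+\tfrac12(r-q)^2\;\le\; R\;\le\; r-\tfrac12q^2.$$

This gives the stated bounds. In both polar cases, Assumption 3 holds with $\nu=0$. By Lemma 3, $q=0$ if all $k=0$, and $q=r$ if all $k\ge\frac12$.

For sharpness, take $G(x)=\min\{1,(p-\varepsilon x)/(1-x)\}$, with $\frac12<p<1$ and $0<\varepsilon<2p-1$. Assumptions 1 and 2 hold with $r=1-p$. As $p\downarrow\frac12$, the ratio $(r-r^2/2)/r$ tends to $\frac34$. ∎

### Proofs of Corollaries 1 and 2

*Corollary 1.* Assumption 3 holds, and $k\ge\frac12>L$. Thus $M=G-G(x_s)$, and $F=G(x_s)+Q$ above $x_s$. Equation (2) becomes $(1+a_M(Q))D\,dF=F\,dx$, that is,

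$$d\log D=-2\big(1+a_M(Q)\big)\,d\log F.$$

Integrate, using $F(b(t))=G(t)$ and $1+a(t)=(1-t)/(1-2t)$. ∎

*Corollary 2.* Let $\Phi$ be the initial distribution of effective spite. After rescaling, an individual with initial effective spite $z$ has $1-t=(\lambda+z)/(\lambda+2z)$. Let $f(z,\lambda)$ be the logarithm of this expression.

Then $r=1-\Phi(z(\lambda))$, where $z(\lambda)$ uniquely maximizes $\Phi(z)\exp f(z,\lambda)$. By Berge's theorem, $z(\cdot)$ is continuous. The cross derivative

$$f_{z\lambda}=\frac2{(\lambda+2z)^2}-\frac1{(\lambda+z)^2}$$

has the sign of $2(1-x_s)^2-1$ at $(z(\lambda),\lambda)$.

Adding the optimality inequalities at nearby values $\lambda<\lambda'$ gives

$$\int_\lambda^{\lambda'}\!\int_{z(\lambda)}^{z(\lambda')}f_{z\lambda}\ge0.$$

So $z(\cdot)$ is locally nondecreasing where $x_s<1-1/\sqrt2$, and locally nonincreasing where $x_s>1-1/\sqrt2$. This proves the statement for $r$. The statement for $R$ follows because $r-r^2/2$ is increasing on $[0,\frac12]$. ∎

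### Proof of Proposition 4

(i) Non-bidders have $x_2=t$. A bidder at $x$ has effective spite $a=a_M(Q(x))$, and (2) gives $-dP/dQ=aD(x)-x$ for $Q$-almost every $x$. Solving for $a$ yields the formula. The observer thus recovers the distribution of $t$ among bidders and among non-bidders. These determine $G$ and $M$, and hence $L$.

(ii) If two populations generate the same play, they share $G$, $M$ and $L$ by part (i). Equation (4) then gives the same conditional probabilities.

Conversely, suppose that the second population has the same $G$ and the same values of $\Pr(k>L(t)\mid t)$. Since $L$ depends only on $G$ and $M$, the profile $M$ solves (4) for that population too. By Proposition 2, it is the entry profile of its only equilibrium. The distribution of strategies depends only on $G$ and $M$, so play is the same. ∎
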